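\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\A}{\mathbb A}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\sd}{\mathsf d}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}

\begin{document}
\title{Convergence of fictitious play for stopped stochastic differential games without gradient bounds}
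\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we study fictitious play for the fully coupled FBSDEs of finite-player games that end when the state leaves a domain. The diffusion coefficient is nondegenerate and Lipschitz, and the action sets are compact. The drift and running costs are bounded, Lipschitz in the actions, and only measurable in time and space. The pointwise best response is Lipschitz in the gradient and contracts in the opponents' actions with a factor $\rho<1$. For uniformly continuous terminal costs and domains with an exterior corkscrew condition, we prove convergence on every time horizon. Nothing is assumed about the iterates, whose gradients may be unbounded. If the terminal costs are $\gamma$-H\"older, with $\gamma$ below an exponent of the domain, the error in values and policies after $m$ steps is at most $C\rho^m\exp(Cm^{2/(2+\gamma)})$ for $\rho>0$, and at most $(C/m)^{\gamma m/2}$ for $\rho=0$. Two-player games on a half-space show that both bounds are optimal in this class, up to the constants, and that a jump in the terminal cost can make the iteration cycle.
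\end{abstract}

\section{Introduction}

Many stochastic differential games (SDG) end at a random time: a pursuer reaches its target, a resource runs out, or a bank defaults. The players then pay a terminal cost that depends on when and where the state leaves a domain. Dynamic programming describes the closed-loop equilibria of such a game by a Dirichlet problem for coupled Hamilton--Jacobi--Bellman (HJB) equations, or by a system of forward-backward stochastic differential equations (FBSDEs). Existence theorems for these Nash systems were given by Friedman~\cite{Fri} and Bensoussan and Frehse~\cite{BF} on bounded domains, and by Hamad\`ene and Mu~\cite{HM} and Xing and \v Zitkovi\'c~\cite{XZ} on the whole space.

Fictitious play, named after the procedure of Brown~\cite{Bro}, replaces the Nash system by a sequence of control problems. In each round every player responds optimally to the policies of the previous round. Hu~\cite{Hu} and Han and Hu~\cite{HH} combined it with deep learning, and Han, Hu, and Long~\cite{HHL} proved geometric convergence for a formulation with a decoupled forward process.

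The closest work is that of Andersson, Andersson, and Ljung~\cite{AAL}, who treat fully coupled FBSDEs and include stopped games. Their Theorem~3.1 gives geometric convergence under two kinds of hypotheses, in addition to Lipschitz data. First, the Markov maps of all iterates must share one Lipschitz constant, a condition left unverified there. Second, either the gradients of all iterated value functions must be uniformly bounded, or the domain must be $\R^n$ and a smallness condition must hold. The gradient bound on bounded domains is left open in \cite[Remark~3.1]{AAL}. It can in fact fail for Lipschitz data on a disc; see Remark~\ref{rem:disc}.

In the present work we remove these hypotheses and determine how singular gradients at the boundary affect the iteration. We keep the structural assumptions of~\cite{AAL}: nondegenerate noise, compact action sets, and a Lipschitz pointwise best response that contracts in the opponents' actions with a factor $\rho<1$. The results are as follows.
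\begin{enumerate}[label=(\roman*)]
\item The conclusion of \cite[Theorem~3.1]{AAL} follows from the Lipschitz assumptions on the data alone, for every time horizon, on $\R^n$ and on every bounded Lipschitz domain (Corollary~\ref{cor:main}).
\item Convergence persists for drifts and running costs that are only bounded and measurable in $(t,x)$, for uniformly continuous terminal costs, and for domains with an exterior corkscrew condition. The rate is explicit in terms of a modulus of continuity (Theorem~\ref{thm:main}). For $\gamma$-H\"older terminal costs, the error in values and policies is at most
\[
C\rho^m\exp\big(Cm^{2/(2+\gamma)}\big)\quad(\rho>0),\qquad (C/m)^{\gamma m/2}\quad(\rho=0).
\]
Here $\gamma$ must lie below an exponent of the domain, which equals $1$ for convex domains and for bounded $C^2$ domains.
\item For every $\gamma\in(0,1)$ both bounds are optimal in this class, up to the constants (Theorem~\ref{thm:sharp}). With a bounded terminal cost that has a jump, the equilibrium need not be unique and the iteration can cycle (Theorem~\ref{thm:jump}).
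\end{enumerate}
For comparison, Picard iteration for Lipschitz BSDEs converges at the sharp square-root factorial rate, by Hutzenthaler, Kruse, and Nguyen~\cite{HKN}. This corresponds to $\gamma=1$, so a rough exit cost can make fictitious play strictly slower. Fractional factorial upper bounds for other stochastic Picard schemes appear in~\cite{WHLY}.

Several tools are borrowed. Continuity of a value function makes the BMO norm of its martingale part small on short time intervals; arguments of this kind give uniqueness for quadratic BSDE systems in~\cite{XZ}, see also~\cite{Fre}. An exponential weight that grows with $m$ is used in \cite[Remark~3.2]{AAL}. The comparison of state processes uses the transformation of Zvonkin and Veretennikov~\cite{Zvo,Ver}, as do the stability estimates of~\cite{GL}. Our exit-time bound plays the role that~\cite{Dok} plays in~\cite{AAL}.

Section~\ref{sec:setting} describes the game and its PDE and FBSDE formulations. Section~\ref{sec:FP} contains the convergence analysis and ends with the main theorem. Section~\ref{sec:ex} constructs the examples, and Appendix~\ref{app} reduces the setting of~\cite{AAL} to ours.

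\section{Setting and preliminaries on stopped SDG}\label{sec:setting}

We first state the assumptions and the two formulations of the game. We then list the facts from linear theory that the proofs use.

\subsection{Notation}

Let $T\in(0,\infty)$, and let $W$ be an $n$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. Euclidean and Frobenius norms are written $|\cdot|$, and $|(t,x)|_P=|t|^{1/2}+|x|$. For processes we put
\[
\|U\|_{\mathbb S^2}^2=\E\sup_{t\le T}|U_t|^2,\qquad \|U\|_{\mathbb H^2}^2=\E\int_0^T|U_t|^2\dd t .
\]
For a nonempty open set $\D\subseteq\R^n$ let $Q_T^0=[0,T)\times\D$, $Q_T=[0,T]\times\overline\D$ and $\partial Q_T=Q_T\setminus Q_T^0$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge r$. Then $\omega(r)/r$ is nonincreasing and
\begin{equation}\label{eq:mod}
\omega(\lambda r)\le(1+\lambda)\omega(r),\qquad\lambda,r\ge0.
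\end{equation}

\subsection{The game and the assumptions}

Player $i\in\I=\{1,\dots,N\}$ has a compact action set $A^i\subset\R^d$. The set $\A^i$ of policies consists of all Borel maps $Q_T^0\to A^i$. Put $A=\prod_iA^i$ and $\A=\prod_i\A^i$. We write $[a^i,a^{-i}]$ for the joint action in which player $i$ uses $a^i$ and the others use $a^{-i}$. We fix $L\ge2$ and $\rho\in[0,1)$ and assume the following.

\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} The map $\Sigma\colon[0,T]\times\R^n\to\R^{n\times n}$ is Borel and $L$-Lipschitz in $x$, with $L^{-1}I\le\Sigma\Sigma^\top\le LI$. The drift $\bar b\colon Q_T\times A\to\R^n$ and the running costs $\bar f^i\colon Q_T\times A\to\R$ are Borel, bounded by $L$, and $L$-Lipschitz in $a$.
\item\label{H2} The function $h^i(t,x,p^i,a)=\langle\bar b(t,x,a),p^i\rangle+\bar f^i(t,x,a)$ has a unique minimizer $\kappa^i(t,x,p^i,a^{-i})$ over $a^i\in A^i$. For $p,p'\in\R^{n\times N}$ and $a,a'\in A$, the map $\kappa=(\kappa^i)_{i\in\I}$ satisfies
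\[
|\kappa(t,x,p,a)-\kappa(t,x,p',a')|\le L|p-p'|+\rho|a-a'|.
\]
\item\label{H3} For some modulus $\omega_g$, the terminal costs satisfy $|g^i(z)-g^i(z')|\le\omega_g(|z-z'|_P)$ for $z,z'\in\partial Q_T$.
\item\label{H4} For all $z\in\partial\D$ and $0<r\le1/L$, the set $B_r(z)\setminus\D$ contains a closed ball of radius $r/L$.
\end{enumerate}

Condition \ref{H4} is the exterior corkscrew condition. It is void for $\D=\R^n$ and holds, for large $L$, on bounded Lipschitz domains. We say that $\D$ has \emph{exterior balls} if each $z\in\partial\D$ lies on the boundary of an open ball of radius $1/L$ disjoint from $\D$. This covers convex domains and bounded $C^2$ domains. We extend $g^i$ to $[0,T]\times\R^n$, with the same modulus, by $\inf_{z'\in\partial Q_T}(g^i(z')+\omega_g(|\cdot-z'|_P))$. In Sections~\ref{sec:setting} and~\ref{sec:FP}, unless stated otherwise, constants depend only on $n,N,T,L,\rho,\omega_g$ and the diameter of $A$.

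For $\alpha\in\A$ and $(t,x)\in Q_T^0$, the state solves
\begin{equation}\label{eq:SDE}
\mathrm dX_s=\bar b(s,X_s,\alpha(s,X_s))\dd s+\Sigma(s,X_s)\dd W_s,\qquad X_t=x,
\end{equation}
where the drift is set to zero outside $Q_T^0$. With $\tau$ the exit time of $(s,X_s)$ from $Q_T^0$, player $i$ pays
\[
J^i(t,x,\alpha)=\E\Big[g^i(\tau,X_\tau)+\int_t^\tau\bar f^i(s,X_s,\alpha(s,X_s))\dd s\Big].
\]
A \emph{Nash equilibrium} is an $\alpha\in\A$ such that $J^i(t,x,\alpha)\le J^i(t,x,[\hat\alpha^i,\alpha^{-i}])$ for all $i$, $\hat\alpha^i\in\A^i$ and $(t,x)\in Q_T^0$.

Let $\E^0_{t,x}$ denote expectation for \eqref{eq:SDE} with zero drift. For a Borel function $\phi$ on $Q_T^0$ and $\beta\ge0$, define
\begin{equation}\label{eq:norm}
\|\phi\|_\beta=\sup_{(t,x)\in Q_T^0}e^{\beta t}\Big(\E^0_{t,x}\int_t^\tau|\phi(s,X_s)|^2\dd s\Big)^{1/2}.
\end{equation}
Then $\|\phi\|_0\le\|\phi\|_\beta\le e^{\beta T}\|\phi\|_0$. Two policies with $\|\alpha-\alpha'\|_0=0$ give the same costs from every starting point, by Girsanov's theorem. Uniqueness of equilibria is understood up to this equivalence.

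\subsection{Dynamic programming and the FBSDE formulation}\label{sec:FBSDE}

Put $\cL u=\frac12\mathrm{Tr}(\Sigma\Sigma^\top D^2u)$ and $H^i(t,x,p^i,a^{-i})=\min_{a^i}h^i(t,x,p^i,[a^i,a^{-i}])$. Against $\alpha\in\A$, player $i$ faces the HJB equation
\begin{equation}\label{eq:HJB}
\partial_tV+\cL V+H^i(t,x,DV,\alpha^{-i}(t,x))=0\ \text{ a.e.\ in }Q_T^0,\qquad V=g^i\ \text{ on }\partial Q_T.
\end{equation}
Fix $q=4n+8$. A solution is a function in $C(Q_T)\cap W^{1,2}_{q,\mathrm{loc}}(Q_T^0)$ of at most linear growth; its gradient is continuous in $Q_T^0$. Lemma~\ref{lem:HJB} shows that there is exactly one solution, which we call $V^i[\alpha]$. With $V[\alpha]=(V^i[\alpha])_{i\in\I}$, the best-response map is
\[
(\cB\alpha)(t,x)=\kappa\big(t,x,DV[\alpha](t,x),\alpha(t,x)\big).
\]
By \ref{H2}, the map $a\mapsto\kappa(t,x,p,a)$ has a unique fixed point $\mathbf c(t,x,p)$. The Nash PDE system consists of the equations \eqref{eq:HJB}, $i\in\I$, with $\alpha=\mathbf c(\cdot,DV)$.

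Fix $x_0\in\D$. For $\alpha\in\A$ and $i\in\I$, start \eqref{eq:SDE} at $(0,x_0)$ and put $\xi_t=\int_0^{t\wedge\tau}\bar f^i(s,X_s,a_s)\dd s$, where $a_s=\alpha(s,X_s)$. Define $Y$ and $Z$ by
\begin{equation}\label{eq:mart}
Y_t+\xi_t=\E\big[g^i(\tau,X_\tau)+\xi_T\mid\mathcal F_t\big]=Y_0+\int_0^tZ_s^\top\dd W_s .
\end{equation}
We call $(X_{\cdot\wedge\tau},Y,Z)$ the \emph{triple} of player $i$ under $\alpha$. It satisfies
\begin{equation}\label{eq:FBSDE}
\begin{split}
X_{t\wedge\tau}&=x_0+\int_0^{t\wedge\tau}\bar b(s,X_s,a_s)\dd s+\int_0^{t\wedge\tau}\Sigma(s,X_s)\dd W_s,\\
Y_t&=g^i(\tau,X_\tau)+\int_{t\wedge\tau}^\tau\bar f^i(s,X_s,a_s)\dd s-\int_{t\wedge\tau}^\tau Z_s^\top\dd W_s.
\end{split}
\end{equation}
If $\alpha^i=(\cB\alpha)^i$, then It\^o's formula, localized as in Step~1 of Lemma~\ref{lem:HJB}, gives
\[
Y_t=V^i[\alpha](t\wedge\tau,X_{t\wedge\tau}),\qquad Z_t=\one_{\{t<\tau\}}(\Sigma^\top DV^i[\alpha])(t,X_t).
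\]
In that case $a^i_s=\kappa^i(s,X_s,\Sigma^{-\top}Z_s,\alpha^{-i}(s,X_s))$, and \eqref{eq:FBSDE} is the fully coupled single-player FBSDE of \cite[Section~2.5]{AAL}. If $\alpha=\cB\alpha$, the $N$ triples together solve the Nash FBSDE system of \cite[Section~2.4]{AAL}. These FBSDEs are assumed in~\cite{AAL} to be uniquely solvable, so under its hypotheses our triples are the processes considered there.

\subsection{Facts from linear theory}

The following results hold for $\Sigma$ as in \ref{H1}. We write $\|\phi\|_{\tilde L^r}=\sup_z\|\phi\|_{L^r([0,T]\times B_1(z))}$.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Let $\mathcal O$ be bounded and smooth, let $\lambda$ be large, and let $F\in L^q((0,T)\times\mathcal O)$. Then $\partial_tu+\cL u-\lambda u=F$ has a unique solution in $W^{1,2}_q$ with zero terminal and lateral values. Moreover $\sqrt\lambda\|Du\|_{L^q}\le C_{\mathcal O}\|F\|_{L^q}$; see~\cite{DK}.
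\item\label{F2} Let $r\le1$ and $\mathcal Q_r=[t,t+r^2)\times B_r(x)$. Suppose that $u\in W^{1,2}_q(\mathcal Q_r)$ and $|\partial_tu+\cL u|\le L(1+|Du|)$. Then the $W^{1,2}_q(\mathcal Q_{r/2})$ norm of $u$ is bounded in terms of $r$ and $\sup|u|$, and
\[
|u(z)-u(t,x)|\le C\Big(r^{-1}\osc_{\mathcal Q_r}u+r\Big)|z-(t,x)|_P,\qquad z\in\mathcal Q_{r/2}.
\]
This is the interior Sobolev estimate~\cite{Kry08} together with scaling and embedding. It\^o's formula holds for $W^{1,2}_q$ functions of the diffusions below \cite[Section~2.10]{Kry80}.
\item\label{F3} For a Borel drift $b$ with $|b|\le L$, the SDE with coefficients $(b,\Sigma)$ has a unique strong solution. It satisfies Krylov's estimate
\[
\E\Big[\int_{t_0}^{t_1}|\phi(s,X_s)|\dd s\,\Big|\,\mathcal F_{t_0}\Big]\le C\|\phi\one_{[t_0,t_1]}\|_{\tilde L^{n+2}};
\]
see \cite{Ver} and \cite[Theorem~1.1]{XXZZ}.
\item\label{F4} For such $b$ and bounded $F$, the problem $\partial_tu+\cL u+(Du)b-\lambda u=-F$, $u(T)=0$, has a solution on $[0,T]\times\R^n$ with $\|\partial_tu\|_{\tilde L^q}+\|D^2u\|_{\tilde L^q}\le C\|F\|_\infty$. As $\lambda\to\infty$, $\|Du\|_\infty/\|F\|_\infty\to0$ uniformly in $b$ and $F$. There is a function $\mathcal M\ge0$ with $\|\mathcal M\|_{\tilde L^q}\le C\|F\|_\infty$ such that
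\[
|Du(t,x)-Du(t,y)|\le|x-y|\big(\mathcal M(t,x)+\mathcal M(t,y)\big)
\]
for $(t,x),(t,y)$ outside a null set. See \cite[Theorem~3.1 and Lemma~2.1]{XXZZ}.
\end{enumerate}

\section{Fictitious play and its convergence}\label{sec:FP}

Assume \ref{H1}--\ref{H4} throughout this section. Fictitious play starts from any $\alpha^0\in\A$ and sets
\[
V^m=V[\alpha^{m-1}],\qquad\alpha^m=\cB\alpha^{m-1},\qquad m\ge1.
\]
Let $(X^{i,m},Y^{i,m},Z^{i,m})$ be the triple of player $i$ under $[\alpha^{i,m},\alpha^{-i,m-1}]$. Let $\alpha^*$ be the equilibrium constructed below, $V^*=V[\alpha^*]$, and $(X^*,Y^{i,*},Z^{i,*})$ its triples. We measure the error of the Markov maps by $\cE^0=\|\alpha^0-\alpha^*\|_0$ and
\[
\cE^m=\|\alpha^m-\alpha^*\|_0+\sup_{Q_T}|V^m-V^*|+\|DV^m-DV^*\|_0,\qquad m\ge1.
\]
For the FBSDEs we use the error quantity of~\cite{AAL},
\[
\Psi^m=\max_{i\in\I}\|X^{i,m}-X^*\|^2_{\mathbb S^2}+\sum_{i\in\I}\|Y^{i,m}-Y^{i,*}\|^2_{\mathbb S^2}+\sum_{i\in\I}\|Z^{i,m}-Z^{i,*}\|^2_{\mathbb H^2}.
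\]

The analysis has three parts. An exit-time estimate gives one modulus of continuity for all best-response values. This modulus makes $\cB$ a contraction in the norm \eqref{eq:norm}. Finally, a stability estimate bounds $\Psi^m$ by the policy error.

\subsection{Stopping-time estimates}

For a solution of \eqref{eq:SDE} under an arbitrary policy, put
\[
\cR_s=\sqrt{s-t}+\sup_{t\le u\le s}|X_u-x|,\qquad\delta=\dist(x,\partial\D),\qquad\sd(t,x)=\min\{1,\sqrt{T-t},\delta\},
\]
with $\delta=\infty$ if $\D=\R^n$.

\begin{lemma}\label{lem:exit}
Let $\D\ne\R^n$. There are $\gamma_0\in(0,1]$ and $C$, independent of the policy, such that
\begin{equation}\label{eq:tail}
\Pp(\cR_\tau\ge R)\le C(\delta/R)^{\gamma_0},\qquad0<R\le1.
\end{equation}
If $\D$ has exterior balls, one can take $\gamma_0=1$.
\end{lemma}

\begin{proof}
It suffices to treat $\delta\le R\le R_0$ for a small constant $R_0$. Continue $X$ after time $T$ as a Brownian motion. Let $\sigma_R$ be the time at which $\cR_s$ reaches $R$, and let $z\in\partial\D$ be nearest to $x$.

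Put $r=2R$ and choose $\overline B_{r/L}(y)\subset B_r(z)\setminus\D$. Then $|X_{\sigma_R}-y|\le2r$. For a large constant $\mu$, the process $|X-y|^{-\mu}$ has nonnegative drift in the annulus $r/L<|X-y|<3r$. Hence, given $\mathcal F_{\sigma_R}$, the state reaches the inner ball before the outer sphere with probability at least $2\pi_0:=(2^{-\mu}-3^{-\mu})L^{-\mu}$. For small $R_0$, the drift of $|X-y|^2$ in the annulus is at least a positive constant, so the mean exit time is at most $Cr^2$. With conditional probability at least $\pi_0$, the inner ball is therefore reached first and within time $Cr^2/\pi_0$. On that event $\cR_\tau<MR$, for a constant $M>1$. Thus
\[
\Pp(\cR_\tau\ge MR)\le(1-\pi_0)\Pp(\cR_\tau\ge R),
\]
and iteration from $R=\delta$ gives \eqref{eq:tail}.

Now let $B_{1/L}(y)$ be an exterior ball at $z$. Put $\ell=|\cdot-y|-1/L$, $\psi=\ell(4R-\ell)$ and $\sigma=\tau\wedge\sigma_R$. Up to time $\sigma$ we have $0\le\ell(X)\le2R$. So $\psi(X)$ is nonnegative, and its drift is at most $CR-1/L\le-1/(2L)$. Since $\psi(x)\le4R\delta$, we get $\E(\sigma-t)\le CR\delta$. By Doob's inequality $\E\cR_\sigma^2\le C\E(\sigma-t)$. Hence $\Pp(\cR_\tau\ge R)=\Pp(\cR_\sigma\ge R)\le C\delta/R$.
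\end{proof}

We fix $\gamma_0$, equal to $1$ when $\D$ has exterior balls. Define $\omega=\omega_g$ if $\D=\R^n$, and otherwise
\begin{equation}\label{eq:omega}
\omega(r)=\omega_g(r)+\int_1^\infty\omega_g(ru\wedge1)\,u^{-1-\gamma_0}\dd u.
\end{equation}
This is a modulus, by dominated convergence. The range $u\ge1/r$ in \eqref{eq:omega} shows that $\omega(r)\ge r^{\gamma_0}$ for $r\le1$ when $\D\neq\R^n$.

\begin{lemma}\label{lem:moment}
For every policy, $\E[\omega_g(\cR_\tau)+\omega_g(\cR_\tau)^2]\le C\omega(\sd(t,x))$. If $\D\ne\R^n$, then also $\E\cR_\tau^2\le C\delta^{\gamma_0}$.
\end{lemma}

\begin{proof}
Integrating \eqref{eq:tail} gives $\E(\cR_\tau\wedge1)^2\le C\delta^{\gamma_0}$. Conditioning at $\sigma_1$ gives $\E[\cR_\tau^2;\cR_\tau\ge1]\le C\Pp(\cR_\tau\ge1)$. This proves the second claim.

For the first, note that $\omega_g(r)+\omega_g(r)^2\le C(\omega_g(r\wedge1)+r^2)$. Since $\E\cR_\tau^2\le C(T-t)$, Jensen's inequality settles the case $\sd=1\wedge\sqrt{T-t}$. If $\sd=\delta$, then \eqref{eq:tail} says that $\cR_\tau\wedge1$ is stochastically dominated by $(C\delta U)\wedge1$, where $\Pp(U>u)=u^{-\gamma_0}$ for $u\ge1$. Thus $\E\omega_g(\cR_\tau\wedge1)\le\omega(C\delta)\le C\omega(\delta)$. Finally $\E\cR_\tau^2\le C\delta^{\gamma_0}\le C\omega(\delta)$.
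\end{proof}

\subsection{Markov-map error}

We now solve the best-response problem, with estimates that do not depend on the opponents' policies.

\begin{lemma}\label{lem:HJB}
For $\alpha\in\A$ and $i\in\I$, equation \eqref{eq:HJB} has a unique solution $V=V^i[\alpha]$. It is the minimal cost of player $i$ against $\alpha^{-i}$, and $(\cB\alpha)^i$ attains it. A policy $\hat\alpha^i$ is optimal from all starting points if and only if $\|\hat\alpha^i-(\cB\alpha)^i\|_0=0$. Moreover,
\begin{equation}\label{eq:Vmod}
|V-g^i|\le C\omega(\sd),\qquad|V(z)-V(z')|\le C\omega(|z-z'|_P)\quad\text{on }Q_T.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: verification.} Let $V$ be a solution, and let $X$ be the state under $\hat\alpha=[\hat\alpha^i,\alpha^{-i}]$. Apply It\^o's formula up to the exit times from compact sets that exhaust $Q_T^0$. Dominated and monotone convergence give
\[
J^i(t,x,\hat\alpha)-V(t,x)=\E\int_t^\tau\big(h^i(\cdot,DV,\hat\alpha)-H^i(\cdot,DV,\alpha^{-i})\big)(s,X_s)\dd s.
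\]
The integrand is nonnegative and vanishes exactly where $\hat\alpha^i=(\cB\alpha)^i$. The law of $X$ is equivalent to the driftless law. This proves uniqueness and the statements on optimality.

\emph{Step 2: existence.} Exhaust $\D$ by bounded smooth open sets $\D_k$, and take smooth $g_k$ with $|g_k-g^i|\le1/k$. Consider \eqref{eq:HJB} on $\D_k$ with data $g_k$. In the unknown $e^{\lambda t}(V_k-g_k)$ it has the form in \ref{F1}, with a right-hand side that is $L$-Lipschitz in the gradient. For large $\lambda$, Banach's theorem gives a solution $V_k\in W^{1,2}_q$.

By Step~1 on $\D_k$, the value $V_k(t,x)$ is the cost of a policy stopped at a time $\tau_k\le\tau$, with terminal cost $g_k$. Lemma~\ref{lem:moment} yields
\[
|V_k-g^i|(t,x)\le1/k+\E\big[\omega_g(\cR_\tau)+L\cR_\tau^2\big]\le1/k+C\omega(\sd(t,x)).
\]
By \ref{F2}, a subsequence converges weakly in $W^{1,2}_{q,\mathrm{loc}}$, and locally uniformly together with its gradients. The limit solves the equation and satisfies the first bound in \eqref{eq:Vmod}. In particular it attains the boundary values continuously.

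\emph{Step 3: the modulus.} Let $z=(t,x)$ and $z'=(s,y)$ with $t\le s$. Put $r=|z-z'|_P$ and $\sd=\sd(z)$. If $r\ge\sd/4$, then $\sd(z')\le5r$, and the first bound in \eqref{eq:Vmod} gives the second. Otherwise apply \ref{F2} in the cylinder of radius $\sd/2$ at $z$. There $\osc V\le C\omega(\sd)$, so
\[
|V(z')-V(z)|\le C\big(\omega(\sd)/\sd+\sd\big)r\le C\omega(r).\qedhere
\]
\end{proof}

The next estimate takes the place of a gradient bound.

\begin{lemma}\label{lem:energy}
For all $\alpha\in\A$, $i\in\I$, $(t,x)\in Q_T^0$ and $\beta\ge1$,
\[
\E^0_{t,x}\int_t^\tau e^{-2\beta(s-t)}\big(1+|DV^i[\alpha](s,X_s)|\big)^2\dd s\le C\omega(\beta^{-1/2})^2.
\]
\end{lemma}

\begin{proof}
Write $V=V^i[\alpha]$. Let $\sigma$ be the minimum of $t+h$ and the exit time from a compact subset of $Q_T^0$. Then $I=\E^0_{t,x}\int_t^\sigma|DV|^2\dd s$ is finite. Since $|\partial_tV+\cL V|\le L(1+|DV|)$, It\^o's formula and isometry give
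\[
L^{-1}I\le2\E^0_{t,x}|V(\sigma,X_\sigma)-V(t,x)|^2+4L^2h(h+I).
\]
By \eqref{eq:Vmod} and \eqref{eq:mod}, the first term is at most
$C\omega(\sqrt h)^2\,\E^0_{t,x}(1+\cR_\sigma/\sqrt h)^2\le C\omega(\sqrt h)^2$.
For $h\le h_0:=1/(8L^3)$ we absorb $I$ and remove the localization. This gives
\[
\E^0_{t,x}\int_t^{(t+h)\wedge\tau}(1+|DV|)^2\dd s\le C\omega(\sqrt h)^2 .
\]
Take $h=h_0/\beta$ and apply this bound on the intervals $[t+kh,t+(k+1)h]$ by the Markov property. The weights $e^{-2h_0k}$ are summable.
\end{proof}

\begin{proposition}\label{prop:contr}
There are $\beta_0\ge1$ and $C$ such that, for all $\beta\ge\beta_0$ and $\alpha,\alpha'\in\A$,
\begin{align}
\sup_{Q_T}e^{\beta t}|V[\alpha']-V[\alpha]|+\|DV[\alpha']-DV[\alpha]\|_\beta&\le C\omega(\beta^{-1/2})\|\alpha'-\alpha\|_\beta,\label{eq:stab}\\
\|\cB\alpha'-\cB\alpha\|_\beta&\le\big(\rho+C\omega(\beta^{-1/2})\big)\|\alpha'-\alpha\|_\beta.\label{eq:contr}
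\end{align}
\end{proposition}

\begin{proof}
Fix $i$, and put $V=V^i[\alpha]$ and $v=V^i[\alpha']-V$. Change first the gradient and then the opponents' action in $H^i$. This gives
\[
|\partial_tv+\cL v|\le L|Dv|+L(1+|DV|)|\alpha'-\alpha|.
\]
The function $v$ is continuous and vanishes on $\partial Q_T$. The numbers $y=\sup_{Q_T}e^{\beta t}|v|$ and $\|Dv\|_\beta$ are finite, by Lemmas~\ref{lem:HJB} and~\ref{lem:energy}. It\^o's formula for $v^2$, localized as before, yields
\[
v(t,x)^2+L^{-1}\E^0_{t,x}\int_t^\tau|Dv|^2\dd s\le2L\,\E^0_{t,x}\int_t^\tau|v|\big(|Dv|+(1+|DV|)|\alpha'-\alpha|\big)\dd s.
\]
Insert $|v(s,\cdot)|\le ye^{-\beta t}e^{-\beta(s-t)}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:energy}, the right-hand side is at most
\[
Cye^{-2\beta t}\big(\beta^{-1/2}\|Dv\|_\beta+\omega(\beta^{-1/2})\|\alpha'-\alpha\|_\beta\big).
\]
Multiply by $e^{2\beta t}$ and take suprema. The sum $S=y+\|Dv\|_\beta$ then satisfies
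\[
S^2\le CS\big(\beta^{-1/2}S+\omega(\beta^{-1/2})\|\alpha'-\alpha\|_\beta\big).
\]
For large $\beta$ the first term is absorbed, and summing over $i$ proves \eqref{eq:stab}. Inequality \eqref{eq:contr} follows from \eqref{eq:stab} and \ref{H2}.
\end{proof}

\subsection{State error}

We turn to the triples. The policies may be discontinuous, so the state equations cannot be compared directly by Gronwall's lemma. Fix $i\in\I$ and $\alpha,\alpha'\in\A$, and put $\varepsilon=\|\alpha-\alpha'\|_0$. A prime marks the processes of Section~\ref{sec:FBSDE} that belong to $\alpha'$. Let
\[
\sigma=\tau\wedge\tau',\qquad\Xi=\sup_{t\le\sigma}\big(|X_t-X_t'|+|\xi_t-\xi_t'|\big).
\]

\begin{lemma}\label{lem:state}
We have $\E\,\Xi^2\le C\varepsilon^2$.
\end{lemma}

\begin{proof}
Let $b=\bar b(\cdot,\alpha)$ and $F=(b,\bar f^i(\cdot,\alpha))$, both zero outside $Q_T^0$. Define $b'$ and $F'$ likewise. Take the $\R^{n+1}$-valued function $u$ of \ref{F4} for $(b,F)$, with $\lambda$ so large that $|Du|\le1/2$. For $t\le\sigma$ put
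\[
U_t=(X_t-X_t',\,\xi_t-\xi_t')+u(t,X_t)-u(t,X_t').
\]
Then $|X_t-X_t'|+|\xi_t-\xi'_t|\le C|U_t|$. By It\^o's formula, the drift of $U$ is
\[
\lambda\big(u(t,X_t)-u(t,X_t')\big)+\big(F-F'+(Du)(b-b')\big)(t,X_t').
\]
It is bounded by $C(|U_t|+\phi_t)$, where $\phi_t=|\alpha-\alpha'|(t,X_t')$. The diffusion coefficient of $U$ is bounded by $C\Gamma_t|U_t|$, where $\Gamma_t=1+\mathcal M(t,X_t)+\mathcal M(t,X_t')$.

By \ref{F3} and H\"older's inequality, the conditional expectation of $\int\Gamma^2\dd t$ over a short interval is uniformly small. Khasminskii's lemma therefore gives $\E\exp(K\int_0^T\Gamma^2\dd t)\le C_K$ for every $K$.

Put $\tilde U_t=\exp(-K\int_0^t\Gamma^2\dd s)U_t$. For a large constant $K$, It\^o's formula gives
\[
|\tilde U_t|^4+\int_0^t\Gamma^2|\tilde U|^4\dd s\le C\int_0^t|\tilde U|^3\phi\dd s+M_t,\qquad\mathrm d\langle M\rangle\le C\Gamma^2|\tilde U|^8\dd t .
\]
All these terms have finite moments, so $M$ is a martingale. Taking expectations bounds $\E\int_0^\sigma\Gamma^2|\tilde U|^4\dd s$ by $C\E\int_0^\sigma|\tilde U|^3\phi\dd s$. Write $\tilde U^*=\sup_{t\le\sigma}|\tilde U_t|$. The Burkholder--Davis--Gundy and Young inequalities give
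\[
\E\sup_{t\le\sigma}|M_t|\le\tfrac12\E(\tilde U^*)^4+C\E\int_0^\sigma\Gamma^2|\tilde U|^4\dd s .
\]
Hence $\E(\tilde U^*)^4\le C\E[(\tilde U^*)^3\int_0^\sigma\phi\dd s]$. By H\"older's inequality and Girsanov's theorem,
\[
\E(\tilde U^*)^4\le C\E\Big(\int_0^{\tau'}\phi^2\dd s\Big)^2\le C\Big(\E^0_{0,x_0}\Big(\int_0^\tau|\alpha-\alpha'|^2(s,X_s)\dd s\Big)^4\Big)^{1/2}\le C\varepsilon^4 .
\]
In the last step we expanded the fourth power over ordered times; the Markov property bounds its expectation by $4!\,\varepsilon^8$. Finally,
\[
\E\,\Xi^2\le C\Big(\E\, e^{4K\int_0^T\Gamma^2\dd s}\Big)^{1/2}\big(\E(\tilde U^*)^4\big)^{1/2}\le C\varepsilon^2.\qedhere
\]
\end{proof}

Put $\nu=2$ if $\D=\R^n$, and $\nu=\gamma_0$ otherwise.

\begin{proposition}\label{prop:state}
We have
\[
\|X_{\cdot\wedge\tau}-X'_{\cdot\wedge\tau'}\|_{\mathbb S^2}^2+\|Y-Y'\|_{\mathbb S^2}^2+\|Z-Z'\|_{\mathbb H^2}^2\le C\omega(\varepsilon).
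\]
If $\omega_g$ is linear, the right-hand side can be replaced by $C\varepsilon^\nu$.
\end{proposition}

\begin{proof}
Let $\cR'$ be the quantity $\cR$ of the process that stops last, measured from time $\sigma$ until it stops. Put $\cR'=0$ if $\tau=\tau'$, which is always the case for $\D=\R^n$. The differences of the stopped states and of the running costs are at most $C(\Xi+\cR')$, uniformly in time. The terminal costs differ by at most $\omega_g(\Xi+\cR')$. By \eqref{eq:mart}, Doob's inequality and It\^o's isometry, the left-hand side is thus at most
\[
C\E\,\omega_g(\Xi)^2+C\E\,\omega_g(\cR')^2 .
\]
By \eqref{eq:mod} and Lemma~\ref{lem:state}, the first term is at most $C\omega_g(\varepsilon)^2$.

On $\{\tau\ne\tau'\}$ one process is on $\partial\D$ at time $\sigma$, so the other is within distance $\Xi$ of $\partial\D$. The strong Markov property, Lemma~\ref{lem:moment} and Jensen's inequality give
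\[
\E\,\omega_g(\cR')^2\le C\E\,\omega(\Xi)\le C\omega(\varepsilon),\qquad\E(\cR')^2\le C\E\,\Xi^{\gamma_0}\le C\varepsilon^{\gamma_0}.
\]
Since $\varepsilon\le\sqrt T\operatorname{diam}A$, both claims follow.
\end{proof}

\subsection{Main theorem}

Propositions~\ref{prop:contr} and~\ref{prop:state} together give the main result.

\begin{theorem}\label{thm:main}
Assume \ref{H1}--\ref{H4}. For every $T<\infty$ the game has a unique Nash equilibrium $\alpha^*$ in $\A$, and $V^*$ solves the Nash PDE system. For all $\alpha^0\in\A$, $x_0\in\D$ and $m\ge1$,
\begin{equation}\label{eq:main}
\cE^m\le C\inf_{\beta\ge1}e^{\beta T}\big(\rho+C\omega(\beta^{-1/2})\big)^m,\qquad\Psi^m\le C\omega(\cE^m+\cE^{m-1}).
\end{equation}
In particular, $\limsup_m(\cE^m)^{1/m}\le\rho$ and $\Psi^m\to0$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\omega_g(r)\le Cr^\gamma$ for $r\le1$, where $0<\gamma<\gamma_0$, or $0<\gamma\le1$ if $\D=\R^n$. Then, with constants that also depend on $\gamma$,
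\begin{equation}\label{eq:rates}
\cE^m\le\begin{cases}C\rho^m\exp\big(Cm^{2/(2+\gamma)}\big),&\rho>0,\\[2pt](C/m)^{\gamma m/2},&\rho=0.\end{cases}
\end{equation}
\item If $\omega_g$ is linear, then $\Psi^m\le C(\cE^m+\cE^{m-1})^\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
The space $\A$ is complete for $\|\cdot\|_\beta$. Indeed, if $\sum_k\|\alpha_{k+1}-\alpha_k\|_\beta<\infty$, then from every starting point the driftless process spends no time, before $\tau$, in the set where $\alpha_k$ diverges. Define the limit to be a fixed action on that set, and apply Fatou's lemma.

For large $\beta$, \eqref{eq:contr} shows that $\cB$ is a contraction. So there is $\bar\alpha$ with $\|\cB\bar\alpha-\bar\alpha\|_0=0$, unique up to equivalence. By Lemma~\ref{lem:HJB}, this condition characterizes Nash equilibria. Put $\alpha^*=\mathbf c(\cdot,DV[\bar\alpha])$. By \ref{H2} we have $|\alpha^*-\bar\alpha|\le(1-\rho)^{-1}|\cB\bar\alpha-\bar\alpha|$. Hence $\alpha^*$ is equivalent to $\bar\alpha$, and $V[\alpha^*]=V[\bar\alpha]$ by \eqref{eq:stab}. Thus $\cB\alpha^*=\alpha^*$ everywhere, and $V^*$ solves the Nash system.

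For $\beta\ge\beta_0$, iterate \eqref{eq:contr} and apply \eqref{eq:stab}. This gives
\[
\cE^m\le C\big(\rho+C\omega(\beta^{-1/2})\big)^m\|\alpha^0-\alpha^*\|_\beta\le Ce^{\beta T}\big(\rho+C\omega(\beta^{-1/2})\big)^m .
\]
Lemmas~\ref{lem:HJB} and~\ref{lem:energy} bound $\cE^m$ by a constant, so the estimate extends to $1\le\beta\le\beta_0$ after enlarging $C$. The policy $[\alpha^{i,m},\alpha^{-i,m-1}]$ is within $\cE^m+\cE^{m-1}$ of $\alpha^*$. Proposition~\ref{prop:state} therefore gives the second part of \eqref{eq:main} and (ii). Letting $m\to\infty$ and then $\beta\to\infty$ gives the upper limit.

In case (i), the definition of $\omega$ gives $\omega(r)\le Cr^\gamma$ for $r\le1$. If $\rho=0$, take $\beta=m$. If $\rho>0$, the bound is at most $C\rho^m\exp(\beta T+C\rho^{-1}m\beta^{-\gamma/2})$, and we take $\beta=m^{2/(2+\gamma)}$.
\end{proof}

We now specialize to the data of~\cite{AAL}. The constant $L^a_\kappa$ of that paper corresponds to $\rho^2$.

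\begin{corollary}\label{cor:main}
Let $\D$ be $\R^n$ or a bounded Lipschitz domain, and let the action sets be compact. Let $\bar b,\bar f^i,\Sigma,g^i$ be Lipschitz in $(x,a)$ and $\frac12$-H\"older in $t$, where $\bar b$ and $\bar f^i$ need not be bounded. Let $\Sigma$ be given on $Q_T$, with $L^{-1}I\le\Sigma\Sigma^\top\le LI$ there, and assume \ref{H2}. Then, for every $T$ and every $K\in(\rho^\nu,1)$, fictitious play started from a constant policy satisfies
\[
\Psi^m\le C_KK^m,\qquad m\ge1 .
\]
Here $\nu=2$ on $\R^n$, $\nu=1$ on bounded $C^2$ domains, and $\nu\in(0,1]$ on bounded Lipschitz domains. If $\rho=0$, then $\Psi^m\le Ce^{-cm\log m}$ for some $c>0$.
\end{corollary}

\begin{proof}
Appendix~\ref{app} reduces the game to one satisfying \ref{H1}--\ref{H4}, with the same $\rho$ and a linear $\omega_g$. Apply parts (i) and (ii) of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}\label{rem:disc}
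The gradient bound of \cite[Assumption~(A)]{AAL} does not follow from the hypotheses of Corollary~\ref{cor:main}. On the unit disc take $\Sigma=I$, $\bar b=0$, $A^i=[-1,1]$, $\bar f^i=(a^i)^2$ and $g^i=|x_2|$. For $t<T$, each value function differs by a function that is smooth up to the circle from the harmonic extension of $|\sin\varphi|$,
\[
\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{r^{2k}\cos2k\varphi}{4k^2-1}.
\]
Its radial derivative is unbounded along $\varphi=0$. On the other hand, \eqref{eq:stab} with $\alpha=\alpha^*$ uses Lemma~\ref{lem:energy} only for $V^*$. So if the equilibrium gradient $DV^*$ alone is bounded, then \eqref{eq:rates} holds with $\gamma=1$.
\end{remark}

\section{Examples of games and optimality of the rates}\label{sec:ex}

We construct games in which two players act in turn, in small space-time cells near a singular boundary point. An error in a cell of radius $r$ passes to the next cell with a factor of order $r^\gamma$. The drift in these examples is discontinuous in $(t,x)$, as \ref{H1} permits.

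\subsection{A turn-based game on a half-space}

Let $\D=\{x\in\R^3:x_3>0\}$, $\Sigma=I$, $N=2$ and $A^1=A^2=[0,1]$. We write $j=3-i$ for the opponent of $i$, and use the reversed time $s=T-t$.

Let $(r_k)$ be a monotone sequence of radii with $\frac12\le r_{k+1}/r_k\le2$ and $2\sum_kr_k^2\le\theta$, where $\theta\le\min\{1,T/2\}$. Either the indices are $k=1,2,\dots$, finitely or infinitely many, or they are all $k\le0$ and $r_k=2^kr_0$. Let $i(k)\in\{1,2\}$ have the parity of $k$, and put
\[
s_k=2\sum_{l<k}r_l^2,\qquad\mathcal K^i=\{x:-x_i,\,x_j,\,x_3\in[1,2]\},\qquad\cC_k=[s_k,s_k+r_k^2]\times r_k\mathcal K^{i(k)}.
\]
Let $S^i$ be the union of the cells $\cC_k$ with $i(k)=i$.

For $\gamma\in(0,1)$ let $G(u,v)=\gamma^{-1}\operatorname{Im}(v+\mathrm iu)^\gamma$. For $\gamma=0$ let $G(u,v)=\arg(v+\mathrm iu)$, with $G(0,0)=0$. In both cases $G$ is harmonic for $v>0$, and $G_u=\operatorname{Re}(v+\mathrm iu)^{\gamma-1}>0$. For $\Lambda\ge1$ define
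\[
\bar b=(\one_{S^1}a^1,\ \one_{S^2}a^2,\ 0),\qquad\bar f^i=\tfrac12(a^i-\rho a^j)^2,\qquad g^i=-\Lambda G(x_j,x_3).
\]
Then $\kappa^i=\Pi(\rho a^j-\one_{S^i}p^i_i)$, where $\Pi$ is the projection onto $[0,1]$. Conditions \ref{H1}, \ref{H2} and \ref{H4} hold with an absolute $L$, and $\gamma_0=1$. For $\gamma>0$, condition \ref{H3} holds with $\omega_g(r)=C_\gamma\Lambda r^\gamma+r$. None of these constants depends on the radii.

The function $g^i$ is harmonic and independent of $x_i$. Hence \eqref{eq:HJB}, written for $w=g^i-V^i[\alpha]$, becomes
\begin{equation}\label{eq:w}
\partial_sw=\tfrac12\Delta w+F+\mathcal N,\qquad F=\Lambda\one_{S^j}\alpha^jG_u(x_j,x_3),
\end{equation}
with zero initial and boundary values, where
\[
\mathcal N=\one_{S^j}\alpha^j\partial_jw+\one_{S^i}\max_{a\in[0,1]}\big(a\,\partial_iw-\tfrac12(a-\rho\alpha^j)^2\big).
\]
The term $\mathcal N$ vanishes off the cells. It is a $1$-Lipschitz function of $D'w=(\partial_1w,\partial_2w)$ and vanishes when $D'w=0$. The best response is
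\begin{equation}\label{eq:BR}
(\cB\alpha)^i=\Pi\big(\rho\alpha^j+\one_{S^i}\partial_iw\big).
\end{equation}
In particular $\alpha=0$ is an equilibrium, with values $g^i$.

Call a function \emph{$\eta$-balanced} on a cell if it is nonnegative there and its infimum is at least $\eta$ times its supremum.

\begin{lemma}\label{lem:transfer}
There are absolute constants $\eta,\theta_0,c\in(0,1)$ with the following property. Let $\theta\le\theta_0$, and let $\alpha^j$ be $\eta$-balanced on every cell. Then $\partial_iw$ is $\eta$-balanced on every cell $\cC_k\subset S^i$. If $k$ is not the first index, then also
\[
\inf_{\cC_k}\partial_iw\ge c\Lambda r_{k-1}^\gamma\inf_{\cC_{k-1}}\alpha^j .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: kernel bounds.} Let $\cG$ be the Duhamel operator of the Dirichlet heat kernel
\[
\mathsf k(s,x,y)=(2\pi s)^{-3/2}e^{-|x-y|^2/(2s)}\big(1-e^{-2x_3y_3/s}\big).
\]
For $i=1,2$ we have $\partial_{x_i}\mathsf k=s^{-1}(y_i-x_i)\mathsf k$. For $l<k$ put $s_{kl}=s_k-s_l$, so that $s_{kl}\ge\max\{2r_l^2,r_k^2/2\}$. Define a lower triangular matrix by
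\[
P_{kk}=r_k,\qquad P_{kl}=(r_k+r_l)\,r_kr_l^6\,s_{kl}^{-7/2}\quad(l<k).
\]
Let $(s,x)\in\cC_k$ and $(s',y)\in\cC_l$ with $l<k$. Then $s-s'\in[s_{kl}/2,3s_{kl}]$, $|x-y|^2\le Cs_{kl}$ and $x_3y_3\asymp r_kr_l\le Cs_{kl}$. Hence $\mathsf k(s-s',x,y)\asymp r_kr_ls_{kl}^{-5/2}$. If $\cC_k\subset S^i$ and $\cC_l\subset S^j$, then $y_i-x_i\asymp r_k+r_l$. Since $|\cC_l|=r_l^5$, we get
\begin{align}
c_1P_{kl}\le|\cC_l|\,\partial_{x_i}\mathsf k&\le C_1P_{kl}&&(l<k,\ \cC_k\subset S^i,\ \cC_l\subset S^j),\label{eq:k1}\\
\int_{\cC_l\cap\{s'<s\}}|D'\mathsf k|\dd y\dd s'&\le C_1P_{kl}&&(l\le k).\label{eq:k2}
\end{align}
For $l=k$ we used $\int|D'\mathsf k(s,x,y)|\dd y\le Cs^{-1/2}$.

\emph{Step 2: matrix bounds.} We claim that, entrywise,
\begin{equation}\label{eq:P}
\sum_lP_{kl}\le C\sqrt\theta,\qquad P^2\le C\sqrt\theta\,P.
\end{equation}
Comparison with $\int_0^\theta u^{-1/2}\dd u$ shows that $\sum_{h<k}r_h^2s_{kh}^{-1/2}$ and $\sum_{h>l}r_h^2s_{hl}^{-1/2}$ are at most $C\sqrt\theta$. Since $P_{kl}\le Cr_l^2s_{kl}^{-1/2}$ for $l<k$, the first bound follows. For $l<h<k$, monotonicity of the radii gives
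\[
\frac{P_{kh}P_{hl}}{P_{kl}}=\frac{(r_k+r_h)(r_h+r_l)}{r_k+r_l}\,r_h^7\big(s_{kh}^{-1}+s_{hl}^{-1}\big)^{7/2}\le Cr_h^8\big(s_{kh}^{-7/2}+s_{hl}^{-7/2}\big).
\]
This is at most $Cr_h^2(s_{kh}^{-1/2}+s_{hl}^{-1/2})$. The terms $h=k$ and $h=l$ contribute ratios at most $\sqrt\theta$. Summing over $h$ proves \eqref{eq:P}.

\emph{Step 3: the nonlinear equation.} We work up to the end of a fixed cell. Let $f_l$ and $\bar f_l$ be the supremum and the mean of $F$ on $\cC_l$. There $G_u(x_j,x_3)\asymp r_l^{\gamma-1}$, so $f_l\le C\eta^{-1}\bar f_l$. The sequence $Pf$ is bounded: either there are finitely many indices, or $r_k=2^kr_0$ and $(Pf)_k\le C\Lambda\sum_{l\le k}(r_l/r_k)^5$.

By \eqref{eq:k2} and \eqref{eq:P}, for small $\theta$ the equation $D'w=D'\cG(F+\mathcal N)$ is a contraction for bounded functions on the cells. The resulting function $w=\cG(F+\mathcal N)$ solves \eqref{eq:w}. It is bounded and continuous, since $F=O(s^{-1/2})$. Step~1 of Lemma~\ref{lem:HJB} identifies $g^i-w$ with the value function. That step also applies for $\gamma=0$, because the state almost surely misses the line $x_j=x_3=0$, where $g^i$ is discontinuous.

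Put $d_k=\sup_{\cC_k}|D'w|$. Then $d\le C_1P(f+d)$. For small $\theta$, iteration and \eqref{eq:P} give $d\le\sum_{h\ge1}(C_1P)^hf\le2C_1Pf$. On $\cC_k\subset S^i$ it follows that
\[
|\partial_i\cG\mathcal N|\le C_1(Pd)_k\le C\eta^{-1}\sqrt\theta\,(P\bar f)_k .
\]
By \eqref{eq:k1}, $c_1(P\bar f)_k\le\partial_i\cG F\le C_1(P\bar f)_k$ on the same cell. Choose $\eta=c_1/(4C_1)$ and then $\theta_0$ small. We obtain
\[
\tfrac12c_1(P\bar f)_k\le\partial_iw\le2C_1(P\bar f)_k\quad\text{on }\cC_k .
\]
This proves that $\partial_iw$ is balanced. The term $l=k-1$, for which $P_{k,k-1}\asymp r_{k-1}$, gives the lower bound.
\end{proof}

From now on $\theta=\min\{\theta_0,T/2\}$. An error in a cell is visible at the initial point: for $\cC_k\subset S^j$,
\begin{equation}\label{eq:seen}
\big(g^i-V^i[\alpha]\big)\big|_{t=0,\,x=x_0}\ge c\,r_k^{12}\inf_{\cC_k}\alpha^j,\qquad c=c(T,x_0)>0.
\end{equation}
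To see this, let player $i$ use the cost-free policy $\rho\alpha^j$. By It\^o's formula for $g^i$, the left-hand side is at least $\E\int_0^\tau F\dd t\ge c\,\E[\vartheta]\inf_{\cC_k}\alpha^j$, where $\vartheta$ is the time spent in $\cC_k$ before $\tau$. The cell lies in $\{t\ge T/2\}$, so the formula for $\mathsf k$ gives $\E^0_{0,x_0}\vartheta\ge cr_k^6$. Girsanov's theorem gives $(\E^0_{0,x_0}\vartheta)^2\le C\E\vartheta^2\le CT\,\E\vartheta$, and \eqref{eq:seen} follows.

\subsection{H\"older terminal costs}

\begin{theorem}\label{thm:sharp}
Fix $\gamma\in(0,1)$, $\rho\in[0,1)$, $T>0$ and $x_0\in\D$. In the games above take $\Lambda=1$ and $\alpha^0\equiv(1,1)$, and put $\mathsf e_m=\max_i|Y_0^{i,m}-Y_0^{i,*}|\le\cE^m$. There is $c>0$ such that, for every large $m$, some choice of radii gives
\[
\mathsf e_m\ge\begin{cases}\rho^m\exp\big(cm^{2/(2+\gamma)}\big),&\rho>0,\\[2pt](c/m)^{\gamma m/2},&\rho=0.\end{cases}
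\]
There is also a single choice of radii for which, as $m\to\infty$,
\[
\log(\rho^{-m}\mathsf e_m)=m^{2/(2+\gamma)+o(1)}\quad(\rho>0),\qquad\log\mathsf e_m=-\big(\tfrac\gamma2+o(1)\big)m\log m\quad(\rho=0).
\]
\end{theorem}

\begin{proof}
Take nonincreasing radii indexed from $1$. Sums, positive multiples and truncations at $1$ of $\eta$-balanced functions are $\eta$-balanced. By \eqref{eq:BR}, Lemma~\ref{lem:transfer} and induction, all iterates are $\eta$-balanced on all cells.

Fix an index $k\ge2$, and put $\mu=cr_k^\gamma$, with $c$ as in Lemma~\ref{lem:transfer} but decreased so that $\mu\le1-\rho^2$. For $l\le k$ let $a_l^m=\inf_{\cC_l}\alpha^{i(l),m}$, and put $a_0^m=0$. On $\cC_l$, the player who does not own the cell plays $\rho$ times the owner's previous action. Hence $a_l^0=1$, $a_l^1\ge\min\{1,\rho+\mu a_{l-1}^0\}$, and
\[
a_l^m\ge\min\big\{1,\ \rho^2a_l^{m-2}+\mu a_{l-1}^{m-1}\big\},\qquad m\ge2.
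\]
Induction with Pascal's rule gives, with $0^0=1$,
\[
a_l^m\ge\binom{\lfloor(m-l+1)/2\rfloor+l-1}{l-1}\rho^{m-l+1}\mu^{l-1},\qquad m\ge l-1.
\]
The truncation does not affect this bound, because $\rho^2+\mu\le1$ keeps the right-hand side at most $1$. For $m\ge k$, the binomial coefficient in the bound for $a_k^{m-1}$ is at least $(m/(4k))^{k-1}$. By \eqref{eq:seen},
\begin{equation}\label{eq:lower}
\mathsf e_m\ge c\,r_k^{12}\rho^{m-k}\big(c\,m\,r_k^\gamma/k\big)^{k-1},\qquad2\le k\le m.
\end{equation}

First use $k$ cells of equal radius $(\theta/(2k))^{1/2}$. If $\rho=0$, take $k=m$. If $\rho>0$, the bracket in \eqref{eq:lower} equals $c_2mk^{-1-\gamma/2}$ for a constant $c_2$. It is at least $e$ for $k=\lfloor(c_2m/e)^{2/(2+\gamma)}\rfloor$. This proves the first statement.

For the second, take $r_k^2=c_3(k+2)^{-1}\log^{-2}(k+2)$ with small $c_3$. Apply \eqref{eq:lower} with $k=m$ if $\rho=0$, and with $k=\lfloor m^{2/(2+\gamma)-\epsilon}\rfloor$ for arbitrarily small $\epsilon>0$ if $\rho>0$. The matching upper bounds are \eqref{eq:rates}.
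\end{proof}

\subsection{A terminal cost with a jump}

\begin{theorem}\label{thm:jump}
For every $T>0$ there is a two-player game on a half-space with bounded terminal costs that satisfies \ref{H1}, \ref{H2} with $\rho=0$, and \ref{H4}, and has two Nash equilibria with different values. Fictitious play started from $\alpha^0\equiv(1,0)$ has period two for $m\ge1$, and $Y_0^{i,m}$ converges for no $i$ and no $x_0\in\D$.
\end{theorem}

\begin{proof}
Take $\gamma=\rho=0$ and $r_k=2^kr_0$ for $k\le0$, with $r_0$ small. Let $\Lambda=1/c$, with $c$ from Lemma~\ref{lem:transfer}. Every cell has a predecessor. If $\alpha^j=1$ on $S^j$, the lemma gives $\partial_iw\ge1$ on $S^i$, so the best response is $\one_{S^i}$. If $\alpha^j=0$ on $S^j$, then $w=0$ and the best response is $0$.

Thus $(0,0)$ and $(\one_{S^1},\one_{S^2})$ are equilibria, and the iterates alternate between $(0,\one_{S^2})$ and $(\one_{S^1},0)$. By \eqref{eq:seen}, the two resulting values of each player differ at every $x_0$.
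\end{proof}

Replacing $a^i$ by $1-a^i$ for the players who start at $1$ turns the initial policies in both theorems into the zero policy used in~\cite{AAL}.

\appendix
\section{Notes on the Lipschitz setting}\label{app}

We reduce the games of Corollary~\ref{cor:main} to \ref{H1}--\ref{H4}.

\paragraph{Bounded domains.} All data are bounded, and it only remains to extend $\Sigma$. Take a bounded extension $\hat\Sigma$ that is Lipschitz in $x$, put $\chi=1\wedge\dist(\cdot,\D)$, and use on $\R^{2n}$ the matrix
\[
\tilde\Sigma=\begin{pmatrix}\hat\Sigma&\chi I\\-\chi I&\hat\Sigma^\top\end{pmatrix},\qquad\tilde\Sigma\tilde\Sigma^\top=\begin{pmatrix}\hat\Sigma\hat\Sigma^\top+\chi^2I&0\\0&\hat\Sigma^\top\hat\Sigma+\chi^2I\end{pmatrix}.
\]
It is uniformly nondegenerate: near $\D$ by Lipschitz continuity, and away from $\D$ because of $\chi$. The domain $\D\times\R^n$ inherits the exterior conditions. On it the first $n$ coordinates follow the original dynamics. By uniqueness and translation invariance, the equilibrium and the iterates do not depend on the added coordinates, to which we give zero drift.

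\paragraph{The whole space.} Here $\bar b$ and $\bar f^i$ may grow linearly. Fix $a_0\in A$, and let $b_0(t,\cdot)$ be a mollification of $\bar b(t,\cdot,a_0)$ at scale one. Then $\bar b-b_0$ and all spatial derivatives of $b_0$ are bounded. Let $\varphi_t$ be the flow of $b_0$ and $\psi_t$ its inverse. Both have bounded spatial derivatives of every positive order, and $\partial_t\psi+(D\psi)b_0=0$. So $\psi_t(X_t)$ has the bounded drift $(D\psi)(\bar b-b_0)+\cL\psi$, and the Lipschitz, nondegenerate diffusion coefficient $(D\psi)\Sigma$. The new minimizer is $\kappa^i$ evaluated at $(D\psi)^\top p^i$, so \ref{H2} holds with the same $\rho$. The costs remain Lipschitz in the new state, and $Y$ and $Z$ are unchanged.

We may thus assume that $\bar b$ is bounded. Let $f_0^i(t,\cdot)$ be a mollification of $\bar f^i(t,\cdot,a_0)$, and put $U^i(t,x)=\int_t^Tf_0^i(s,x)\dd s$. Both $DU^i$ and $D^2U^i$ are bounded. By It\^o's formula, $J^i-U^i$ is the cost functional with terminal cost $g^i$ and the bounded running cost
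\[
\bar f^i-f_0^i+\cL U^i+\langle\bar b,DU^i\rangle .
\]
The minimizer becomes $\kappa^i$ evaluated at $p^i+DU^i$, so $\rho$ and the best responses are unchanged. The processes $Y$ and $Z$ are shifted by $U^i(t,X_t)$ and $(\Sigma^\top DU^i)(t,X_t)$, which are Lipschitz functions of the state. Both transformations therefore change $\Psi^m$ by at most a constant factor.

\begin{thebibliography}{99}
\bibitem{AAL} A.~Andersson, K.~Andersson, and P.~Ljung. Convergence of fictitious play for fully coupled FBSDEs in finite-player stochastic differential games. arXiv:2607.08861, 2026.
\bibitem{BF} A.~Bensoussan and J.~Frehse. Smooth solutions of systems of quasilinear parabolic equations. \emph{ESAIM Control Optim. Calc. Var.}, 8:169--193, 2002.
\bibitem{Bro} G.~W. Brown. Iterative solution of games by fictitious play. In \emph{Activity Analysis of Production and Allocation}. Wiley, 1951.
\bibitem{Dok} N.~Dokuchaev. Estimates for distances between first exit times via parabolic equations in unbounded cylinders. \emph{Probab. Theory Related Fields}, 129, 2004.
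\bibitem{DK} H.~Dong and D.~Kim. On the $L_p$-solvability of higher order parabolic and elliptic systems with BMO coefficients. \emph{Arch. Ration. Mech. Anal.}, 199:889--941, 2011.
\bibitem{Fre} C.~Frei. Splitting multidimensional BSDEs and finding local equilibria. \emph{Stochastic Process. Appl.}, 124, 2014.
\bibitem{Fri} A.~Friedman. Stochastic differential games. \emph{J. Differential Equations}, 11:79--108, 1972.
\bibitem{GL} L.~Galeati and C.~Ling. Stability estimates for singular SDEs and applications. \emph{Electron. J. Probab.}, 28, 2023.
\bibitem{HM} S.~Hamad\`ene and R.~Mu. Existence of Nash equilibrium points for Markovian nonzero-sum stochastic differential games with unbounded coefficients. \emph{Stochastics}, 87, 2015.
\bibitem{HH} J.~Han and R.~Hu. Deep fictitious play for finding Markovian Nash equilibrium in multi-agent games. In \emph{Mathematical and Scientific Machine Learning}, PMLR 107, 2020.
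\bibitem{HHL} J.~Han, R.~Hu, and J.~Long. Convergence of deep fictitious play for stochastic differential games. \emph{Front. Math. Finance}, 1, 2022.
\bibitem{Hu} R.~Hu. Deep fictitious play for stochastic differential games. \emph{Commun. Math. Sci.}, 19, 2021.
\bibitem{HKN} M.~Hutzenthaler, T.~Kruse, and T.~A. Nguyen. On the speed of convergence of Picard iterations of backward stochastic differential equations. arXiv:2107.01840, 2021.
\bibitem{Kry80} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{Kry08} N.~V. Krylov. \emph{Lectures on Elliptic and Parabolic Equations in Sobolev Spaces}. American Mathematical Society, 2008.
\bibitem{Ver} A.~Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR-Sb.}, 39, 1981.
\bibitem{WHLY} J.~Wei, J.~Hu, G.~Lv, and C.~Yuan. An abstract Picard principle with fractional-factorial convergence and applications to stochastic equations. arXiv:2612.04230, 2026.
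\bibitem{XXZZ} P.~Xia, L.~Xie, X.~Zhang, and G.~Zhao. $L^q(L^p)$-theory of stochastic differential equations. \emph{Stochastic Process. Appl.}, 130, 2020. Numbering as in arXiv:1908.01255.
\bibitem{XZ} H.~Xing and G.~\v Zitkovi\'c. A class of globally solvable Markovian quadratic BSDE systems and applications. \emph{Ann. Probab.}, 46, 2018.
\bibitem{Zvo} A.~K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. \emph{Math. USSR-Sb.}, 22, 1974.
\end{thebibliography}
\end{document}
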